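\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ld}{\mathcal{L}^{\bm d}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Sharp Rank Exponents of Barrier Certificates for Finite-time Safety Verification of Perturbed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Wu, Wu, Wang and Xue proved a converse theorem that characterizes finite-time safety of perturbed ordinary differential equations by time-dependent barrier certificates. In this paper, we determine how far that theorem can be improved towards certificates of low rank. The rank counts the products needed to separate $p$ of the $n$ state variables from the others. For fixed $n$ and $1\le p\le(n-14)/2$, as the safety margin $\delta$ tends to zero, the worst-case rank is $\delta^{-p}$ for locally Lipschitz data and $\delta^{-p/2}$ for twice continuously differentiable data, up to logarithmic factors. The main contribution is the lower bound. The exponent $p/2$ is already forced by one polynomial system with a scalar disturbance, a cube as the safe set, and a single initial state depending on $\delta$. The lower bound is unconditional and, with $p-14$ in place of $p$, survives every linear change of coordinates. It is obtained by showing that a certificate which does not increase along trajectories must, at some time, sample to a matrix that is either diagonally dominant or correlated with a Fourier matrix.
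\end{abstract}

\end{frontmatter}

\section{Introduction}
A barrier certificate reduces a statement about all trajectories of a system, under all disturbances, to three inequalities on one function \cite{prajna2004}. This is most attractive in high dimension, where a grid for the Hamilton-Jacobi equation cannot be stored. The reduction helps only if some function satisfying the inequalities has a short representation.

Converse theorems guarantee that such a function exists, but usually say nothing about its size. For an infinite horizon they include \cite{prajna2005,wisniewski,ratschan,maghenem}. For a finite horizon, Li, Wu, Wu, Wang and Xue \cite{li} showed that safety with respect to a bounded open set is equivalent to the existence of a continuously differentiable, time-dependent certificate. A stochastic counterpart appears in \cite{xue}. The authors of \cite{li} suggest that methods built on their theorem may ease the curse of dimensionality. There is reason to hope so, since a certificate need not approximate the value function in any norm.

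In this paper, we quantify the possible gain for representations that separate variables, such as sparse polynomials, tensor-product bases and tensor trains. Their size is bounded below by the rank of the certificate across a splitting of the variables. Let $\delta$ be the safety margin. A function stored on a grid of mesh $\delta$ has rank $O(\delta^{-p})$ when $p$ variables are split from the rest. For fixed $n$ and $1\le p\le(n-14)/2$, and up to powers of $\log(1/\delta)$, we prove the following.
\begin{enumerate}
\item Under the Lipschitz assumptions of \cite{li}, rank $\delta^{-p}$ is sufficient and, in the worst case, necessary.
\item For twice continuously differentiable data, rank $\delta^{-p/2}$ is sufficient.
\item More smoothness gives no further gain. Rank $\delta^{-p/2}$ is necessary for a fixed polynomial system with one scalar disturbance, safe set $(-1,1)^n$ and horizon $1$. Only its initial state varies with $\delta$.
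\end{enumerate}
In arbitrary linear coordinates, the lower bounds hold with $p-14$ in place of $p$. Thus, for polynomial systems, the worst-case tensor-train rank of the best certificate in the best linear coordinates is $\delta^{-n/4+O(1)}$.

The difficulty is that the barrier conditions prescribe only signs and monotonicity. The values of a certificate may span arbitrarily many orders of magnitude, so lower bounds from approximation theory do not apply directly. We first design a mechanism with a safe rest state and an unsafe one, both linked to a large family of probe states. Next, we realize the mechanism with one scalar disturbance, fast enough that it can be used many times within the horizon. Finally, we follow the ratio of the certificate's magnitudes at the two rest states, which is monotone in time. If the ratio is very large or very small, some probes give a diagonally dominant matrix. Otherwise it changes little during some time step, and other probes give a matrix correlated with a Fourier matrix.

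\subsection{Related Work}
Lower bounds for certificates have mostly concerned polynomial degree, as in \cite{ahmadi} for switched linear systems. The closest work is that of Zhao, Zhao and Gan \cite{zhao}, who proved exponential degree bounds for Lyapunov functions. They use exact reachability relations to order the values of every certificate along two curves, and then count zeros. We also start from exact reachability. However, high degree does not imply high rank, since a product of univariate polynomials has rank one. Bournez \cite{bournez} showed that, unless $\mathrm{NP}=\mathrm{PSPACE}$, the polynomial certificates for a family of unbounded-time safety problems cannot have polynomially bounded bit length. Our bounds concern a fixed horizon, need no complexity assumption, and allow arbitrary functions as factors.

Low-rank solvers for Hamilton-Jacobi equations are developed in \cite{dolgov}, among others. Compact representations of value functions are known under structural hypotheses \cite{massei,sperl}, and approximation rates are known for Sobolev classes \cite{schneider}. In the max-plus method \cite{fleming}, a semiconvex value function is written as a maximum of paraboloids. Gaubert, McEneaney and Qu \cite{gaubert} showed that accuracy $\delta$ then requires, in general, the order of $\delta^{-n/2}$ paraboloids. These results concern the approximation of a given function, whereas our lower bound must hold for every solution of the barrier inequalities.

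Several of our tools are borrowed. The upper bound smooths the max-plus expansion and uses the inf-convolution of Lasry and Lions \cite{lasry}. Iterating a map with two alternately frozen registers goes back at least to Branicky \cite{branicky}. Weighted dilations are standard in nonlinear control \cite{hermes}. Bounding rank by correlation with a matrix of small norm is standard in communication complexity \cite{lee}.

\section{Preliminaries}
This section recalls the setting of \cite{li} and defines margin and rank. Vectors are written in boldface, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_q$ is the $\ell^q$ norm. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

We consider the system
\begin{equation}\label{sys}
\dot{\bm x}=\bm f(\bm x,\bm d)=\bm f_1(\bm x)+\bm f_2(\bm x)\bm d(t),\qquad \bm x\in\R^n,\quad t\in[0,T],
\end{equation}
where $\bm d(\cdot)$ is measurable with values in a compact convex set $\mathcal D$. The safe set $\mathcal S=\{h<0\}$ is bounded, with $\partial\mathcal S=\{h=0\}$, and the initial set $\mathcal X_0\subset\mathcal S$ is compact. An index $s\in\{1,2\}$ records the regularity of the data.

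\begin{assumption}\label{ass}
If $s=1$, then $\bm f_1,\bm f_2$ and $h$ are locally Lipschitz. If $s=2$, then $\bm f_1,\bm f_2$ are $C^2$ and $h$ is the maximum of finitely many $C^2$ functions.
\end{assumption}

\begin{definition}[Safety Margin]
The set $\mathcal X_0$ has margin $\delta>0$ if every trajectory of \eqref{sys} starting in $\mathcal X_0$ satisfies $h(\bm x(t))\le-\delta$ for all $t\in[0,T]$.
\end{definition}

\begin{definition}[Time-Dependent Barrier Certificates \cite{li}]
A barrier certificate is a $C^1$ function $v\colon\R^n\times[0,T]\to\R$ such that
\begin{equation}\label{bar}
\begin{cases}
v(\bm x,0)<0,&\bm x\in\mathcal X_0,\\
v(\bm x,t)\ge0,&(\bm x,t)\in\partial\mathcal S\times[0,T],\\
\Ld v(\bm x,t)\le0,&(\bm x,t)\in\overline{\mathcal S}\times[0,T],\ \bm d\in\mathcal D,
\end{cases}
\end{equation}
where $\Ld v=\partial_tv+\nabla_{\bm x}v\cdot\bm f(\bm x,\bm d)$.
\end{definition}

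\begin{definition}[Rank]
Let $U,U'$ be linear subspaces of $\R^n$ and let $g\colon\mathcal S\to\R$. Then $\rk_{U,U'}g$ is the supremum of the ranks of the finite matrices
\[
\big(g(\bm o+\bm u_i+\bm u'_j)\big)_{i,j},\qquad \bm o\in\R^n,\quad \bm u_i\in U,\quad \bm u'_j\in U',
\]
whose sample points all lie in $\mathcal S$. For $I\subset\{1,\dots,n\}$, we write $\rk_Ig$ when $U$ and $U'$ are the coordinate subspaces of $I$ and of its complement.
\end{definition}

If $g(\bm x)=\sum_{j=1}^r\varphi_j(\bm x_I)\psi_j(\bm x_{I^c})$ for any functions $\varphi_j,\psi_j$, then $\rk_Ig\le r$. When $\mathcal S$ is a box, $\rk_Ig$ is the least such $r$.

By \cite{li}, a safe system has both a positive margin and a barrier certificate. We ask how small the ranks of the functions $v(\cdot,t)$ can be made, given the margin.

\section{Rank Bounds for Safety Verification}
In this section, we first strengthen the converse theorem by an upper bound on the rank. We then construct systems showing that its exponent cannot be lowered.

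\begin{proposition}\label{upper}
Let Assumption \ref{ass} hold. There are $C,\delta_0>0$, depending only on $\bm f,\mathcal D,h,T$, such that every $\mathcal X_0$ with margin $\delta\le\delta_0$ has a barrier certificate
\begin{equation}\label{tensor}
v(\bm x,t)=\sum_{\bm j\in\{1,\dots,R\}^n}c_{\bm j}(t)\prod_{i=1}^n\varphi_{j_i}(x_i),\qquad R\le C\delta^{-1/s}\log(1/\delta).
\end{equation}
In particular, $\rk_Iv(\cdot,t)\le R^{|I|}$ for all $I$ and $t$.
\end{proposition}

Appendix A contains the proof. We turn to the lower bound.

Fix $s\in\{1,2\}$ and $n\ge15$, and put $N=n-14$. For the rest of this section, all constants depend only on $n$ and $s$. The integer $k$ is large, and $\omega=2^{-k}$ is the spatial scale on which certificates will be forced to vary. The first lemma lets us treat all linear coordinates at once.

\begin{lemma}\label{matrices}
For each $1\le p\le N$ there is a finite set $\mathcal F_p$ of $p\times N$ matrices with the following property. For any $p$-dimensional subspaces $U,U'\subseteq\R^N$, some $L\in\mathcal F_p$ satisfies $|L\bm z|\ge|\bm z|$ on $U\cup U'$.
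\end{lemma}
\begin{proof}
A generic $L$ is injective on both $U$ and $U'$. After scaling, $|L\bm z|>1$ on their unit spheres. This inequality persists for nearby pairs of subspaces, and the space of pairs is compact.
\end{proof}

A \emph{label} consists of a matrix $L\in\bigcup_p\mathcal F_p$ and a type $1$, $2$ or $3$. We number the labels by distinct integers $\ell$. Put $\beta=\frac14-\frac1{128}$, $\gamma_+=0$ and $\gamma_-=\frac12$. Each label determines two disjoint subsets of $\R^N$:
\begin{align*}
\text{type 1:}\quad&Z_\ell^+=\{L\bm z=\bm0\},\qquad Z_\ell^-=\{\|L\bm z\|_\infty\ge\omega\};\\
\text{type 2:}\quad&Z_\ell^-=\{L\bm z=\bm0\},\qquad Z_\ell^+=\{\|L\bm z\|_\infty\ge\omega\};\\
\text{type 3:}\quad&Z_\ell^\pm=\big\{\dist\big(|L\bm z|^2/(2\omega),\,\Z+\gamma_\pm\big)\le\beta\big\}.
\end{align*}

We now describe a mechanism that tests membership in these sets. Its state is
\[
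\bm\chi=(\bm z,l,\bm\sigma,u,\bm a,\bm b,\zeta,\omega)\in\R^{N+10},\qquad \bm z\in\R^N,\quad \bm\sigma,\bm a,\bm b\in\R^2.
\]
The coordinate $l$ holds a label, and $\bm\sigma=(\sigma_-,\sigma_+)$ records which tests have been passed. The variables $u,\bm a,\bm b$ generate integer multiples of $\omega$, and $\zeta$ is a slack variable. The coordinate $\omega$ never changes. Including it in the state makes the mechanism independent of $k$.

A \emph{test} for $Z_\ell^\pm$ is a list of polynomials in $\bm\chi$. It consists of $l-\ell$ together with the following.
\begin{itemize}
\item For the set $\{L\bm z=\bm 0\}$: the entries of $L\bm z$.
\item For the set $\{\|L\bm z\|_\infty\ge\omega\}$: one of the polynomials $(L\bm z)_i-\omega-\zeta^2$ and $-(L\bm z)_i-\omega-\zeta^2$. Each choice gives a separate test.
\item For $Z_\ell^\pm$ of type 3: the polynomials $u$, $b_2-\omega$ and
\begin{equation}\label{test3}
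(1+\zeta^2)\big(\tfrac12|L\bm z|^2-b_1-\gamma_\pm\omega\big)-2\beta\omega\zeta.
\end{equation}
\end{itemize}

Let $\mathcal G$ consist of the constant map $\bm b\mapsto(0,1)$ and the maps $\bm b\mapsto\frac12(b_1+j,b_2)$ for $j=0,\dots,N$. Write $\bm1=(1,1)$. A \emph{move} is a signed coordinate direction $\bm g_\nu$ together with a \emph{price} $c_\nu(\bm\chi)\ge0$. The finitely many moves are listed below.
\begin{center}\small
\begin{tabular}{ll}
\hline
Move&Price\\
\hline
raise or lower $z_i$ or $l$&$(1+|\bm z|^2)\,|\bm\sigma|^2\,|\bm\sigma-\bm1|^2$\\
raise $\sigma_\pm$ (one move per test for a set $Z_\ell^\pm$)&$\sum_{Q\text{ in the test}}|Q(\bm\chi)|^s$\\
lower $\sigma_\pm$; raise or lower $\zeta$&$0$\\
raise or lower $a_i$&$u^2$\\
raise or lower $b_i$&$(1-u)^2$\\
raise $u$ (one move per $G\in\mathcal G$)&$\|\bm a-G(\bm b)\|_s^s$\\
lower $u$&$\|\bm a-\bm b\|_s^s$\\
\hline
\end{tabular}
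\end{center}

A \emph{path} is a solution of $\bm\chi'(\tau)=\sum_\nu\mu_\nu(\tau)\bm g_\nu$ with continuous rates $\mu_\nu\ge0$. Its \emph{cost} is $\int\sum_\nu\mu_\nu c_\nu(\bm\chi)\,d\tau$. A \emph{free route} is a sequence of $O(k)$ single moves along which the price of the move in use is zero. Each of these moves is required to cover a distance between $1$ and a constant.

We use three kinds of \emph{rest states}, all with $u=\zeta=0$ and $\bm a=\bm b=(0,1)$:
\begin{itemize}
\item $O_-$ has $\bm\sigma=(0,0)$, $\bm z=\bm0$ and $l=0$;
\item $O_+$ has $\bm\sigma=(1,1)$, $\bm z=\bm0$ and $l=0$;
\item the \emph{probe} $O(\ell,\bm z)$ has $\bm\sigma=(1,0)$ and $l=\ell$. It is defined when $|\bm z|\le2\sqrt N$ and $\|L\bm z\|_\infty\le1-\omega$, where $L$ is the matrix of $\ell$.
\end{itemize}

\begin{lemma}\label{routes}
For every probe $O=O(\ell,\bm z)$ there are free routes $O_+\to O$ and $O\to O_-$. If $\bm z\in Z_\ell^-$, there is a free route $O_-\to O$. If $\bm z\in Z_\ell^+$, there is a free route $O\to O_+$.
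\end{lemma}
\begin{proof}
A coordinate that is free in both directions can be shifted by a bounded amount $\Delta$ in two moves: raise it by $1+\max(\Delta,0)$, then lower it by $1+\max(-\Delta,0)$. In particular, $(\bm z,l)$ can be set at no cost when $\bm\sigma\in\{\bm0,\bm1\}$. For $O_+\to O$, set $(\bm z,l)$ and lower $\sigma_+$. For $O\to O_-$, lower $\sigma_-$ and clear $(\bm z,l)$.

Any $G\in\mathcal G$ can be applied to $\bm b$ at no cost. Starting from $u=0$, shift $\bm a$ to $G(\bm b)$, raise $u$ to $1$, shift $\bm b$ to $\bm a$, and lower $u$ to $0$. From $(0,1)$, $k$ such cycles produce $(\omega\sum_{i<k}j_i2^i,\omega)$ with arbitrary digits $j_i\in\{0,\dots,N\}$. Hence they produce $(m\omega,\omega)$ for any integer $0\le m\le N(2^k-1)$. A cycle with the constant map restores $\bm a=\bm b=(0,1)$.

Suppose that $l=\ell$ and $\bm z\in Z_\ell^\pm$. We claim that some test for this set can be made to vanish. For types 1 and 2, it suffices to choose $\zeta\in[0,1]$. For type 3, let $m$ be the integer within $\beta$ of $|L\bm z|^2/(2\omega)-\gamma_\pm$. It lies in the range above, because $0\le|L\bm z|^2/(2\omega)\le N(2^k-1)/2$. Generate $\bm b=(m\omega,\omega)$. Since $2\zeta/(1+\zeta^2)$ maps $[-1,1]$ onto itself, some $\zeta\in[-1,1]$ then makes \eqref{test3} vanish.

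We can therefore raise $\sigma_\pm$ by $1$ at no cost and then restore $\zeta,\bm a,\bm b$. Setting $(\bm z,l)$ beforehand gives $O_-\to O$, and clearing it afterwards gives $O\to O_+$.
\end{proof}

In contrast, no path from $O_-$ can approach $O_+$ cheaply, however long it runs.

\begin{lemma}\label{cost}
There is a constant $c_0\in(0,1)$ such that every path starting at $O_-$ satisfies, at every time $\tau$,
\[
(\text{cost up to }\tau)+|\bm\sigma(\tau)-\bm1|^2\ge c_0\omega^s.
\]
\end{lemma}
\begin{proof}
Let $\alpha=c\omega$ with a small constant $c>0$, and put $\eta=\alpha^s/81$. Suppose that the left side is less than $\eta$ at some time, and stop the path there. We use the following observation repeatedly. If a coordinate rises (or falls) by at least $1/3$ during an interval, then at some time in that interval a move that raises (or lowers) it has price at most $3\eta\le\alpha^s$.

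\textbf{Step 1: The generator is accurate.} Let $\Gamma=\{(m2^{-j},2^{-j}):m,j\in\Z,\ j\ge0\}$. Each $G\in\mathcal G$ maps $\Gamma$ into itself and is $\frac12$-Lipschitz. With distances in the maximum norm, we claim that
\begin{equation}\label{gen}
u<\tfrac13\quad\Longrightarrow\quad\dist(\bm b,\Gamma)\le8\alpha.
\end{equation}
Let $\tau_1$ be the first time at which $u=2/3$, let $\tau_2$ be the next time at which $u=1/3$, and continue alternately. There are finitely many such times. Each $\tau_j$ ends an interval during which $u$ crosses $[1/3,2/3]$ without leaving it. By the observation, this interval contains a time $\theta_j$ at which
\[
\|\bm a-G(\bm b)\|_\infty\le\alpha\ \text{ for some }G\in\mathcal G\quad(j\text{ odd}),\qquad \|\bm a-\bm b\|_\infty\le\alpha\quad(j\text{ even}).
\]
Put $\tau_0=\theta_0=0$. On $[\theta_{2j},\theta_{2j+1}]$ we have $u\le2/3$, so $\bm b$ varies by at most $9\eta\le\alpha$. On $[\theta_{2j+1},\theta_{2j+2}]$ we have $u\ge1/3$, so $\bm a$ varies by at most $\alpha$. The errors $e_j=\dist(\bm b(\theta_{2j}),\Gamma)$ thus satisfy $e_0=0$ and
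\[
e_{j+1}\le\tfrac12(e_j+\alpha)+3\alpha,
\]
so $e_j\le7\alpha$. If $u(\tau)<1/3$, then the last $\tau_j\le\tau$ has even index and $u\le2/3$ on $[\theta_j,\tau]$. This adds at most $\alpha$ to the error and proves \eqref{gen}.

\textbf{Step 2: Two incompatible tests are passed.} At the final time, $\|\bm\sigma-\bm1\|_\infty<1/3$. Let $\tau''$ be the first time with $\|\bm\sigma-\bm1\|_\infty\le1/3$, and let $\tau'$ be the last earlier time with $\|\bm\sigma\|_\infty\le1/3$. On $[\tau',\tau'']$, moving $\bm z$ or $l$ has price at least $(1+|\bm z|^2)/81$. Hence
\[
\int_{\tau'}^{\tau''}(1+|\bm z|^2)\big(\|\bm z'\|_1+|l'|\big)\,d\tau\le\alpha.
\]
So $l$ varies by at most $\alpha$ on this interval, while $L\bm z$ and $\frac12|L\bm z|^2$ vary by $O(\alpha)$ for each of the finitely many matrices $L$.

Both $\sigma_-$ and $\sigma_+$ rise by at least $1/3$ on $[\tau',\tau'']$. For each sign, there is therefore a time in this interval at which all polynomials of a test for some $Z^\pm_{\ell_\pm}$ have modulus at most $\alpha$. Since $|\ell_+-\ell_-|\le3\alpha<1$, the two labels coincide.

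For types 1 and 2, we get $\|L\bm z\|_\infty\le\alpha$ at one time and $\|L\bm z\|_\infty\ge\omega-\alpha$ at the other. Thus $\omega=O(\alpha)$.

For type 3, we have $|u|\le\alpha$ at both times, so \eqref{gen} applies. The nearby point of $\Gamma$ has second coordinate within $9\alpha<\omega/2$ of $\omega$, hence equal to $\omega$. So $\dist(b_1,\omega\Z)\le8\alpha$. Dividing \eqref{test3} by $1+\zeta^2$ gives, at the respective times,
\[
\dist\big(\tfrac12|L\bm z|^2,\ \omega(\Z+\gamma_\pm)\big)\le\beta\omega+9\alpha.
\]
Consequently $\omega/2\le2\beta\omega+O(\alpha)$, that is, $\omega/64=O(\alpha)$.

In all cases a sufficiently small $c$ gives a contradiction. We take $c_0=c^s/81$.
\end{proof}

Next, we turn the mechanism into a system of the form \eqref{sys}. From now on,
\begin{equation}\label{data}
\mathcal D=[-1,1],\qquad h(\bm x)=\|\bm x\|_\infty-1,\qquad \mathcal S=(-1,1)^n,\qquad T=1.
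\end{equation}
This $h$ is a maximum of affine functions, so it meets Assumption \ref{ass} for both values of $s$.

\begin{lemma}\label{realize}
There are positive integers $w_1,w_2$, a constant $C$, and a system \eqref{sys} independent of $k$, with the following properties. The system is locally Lipschitz if $s=1$ and polynomial if $s=2$. For large $k$, let $\varepsilon=k^{-3}$, and associate with each rest state $O$ the points
\[
P(O,t)=\big(\varepsilon^{w_1}O,\ 0,\ 0,\ \varepsilon,\ t-\varepsilon^{w_2}|\bm\sigma(O)-\bm1|^2\big)\in\R^n.
\]
\begin{enumerate}
\item The initial state $P(O_-,0)$ has margin $\delta_k=c_0k^{-3w_2}2^{-sk}$.
\item Let $O'=O$, or let $O\to O'$ be a route from Lemma \ref{routes}. If $t\ge0$ and $t+Ck^{-2}\le t'\le1$, then some trajectory leads from $P(O,t)$ at time $t$ to $P(O',t')$ at time $t'$. It lies in $\mathcal S$ at all times before $1$.
\end{enumerate}
\end{lemma}
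\begin{proof}
\textbf{Step 1: One disturbance selects the moves.} Choose distinct radii $\rho_\nu\in(0,1]$, one for each move. For $\bm\xi\in\R^2$, put
\[
\mu_\nu(\bm\xi)=c_1\prod_{\nu'\ne\nu}\big(\xi_1^2+\xi_2^2-2\rho_{\nu'}\xi_1\big)^2,
\]
where $c_1>0$ is so small that every $\mu_\nu\le1/7$ for $|\bm\xi|\le2$. Consider
\begin{equation}\label{fast}
\begin{gathered}
\xi_1'=\xi_2,\qquad \xi_2'=d,\qquad \bm\chi'=\sum_\nu\mu_\nu(\bm\xi)\bm g_\nu,\\
y'=\sum_\nu\mu_\nu(\bm\xi)\big(c_\nu(\bm\chi)+\bm g_\nu\cdot\nabla_{\bm\chi}|\bm\sigma-\bm1|^2\big).
\end{gathered}
\end{equation}
These equations are solved by successive integration. For every disturbance, $\bm\chi$ is a path. If initially $y=|\bm\sigma-\bm1|^2$, then $y$ always equals the accumulated cost plus $|\bm\sigma-\bm1|^2$.

From $\bm\xi=\bm0$, the input $d=\rho_\nu\cos\tau$ drives $\bm\xi$ around the circle $\rho_\nu(1-\cos\tau,\sin\tau)$. All rates except $\mu_\nu$ vanish on this circle. One lap performs move $\nu$ over a distance of at most $2\pi/7<1$. Halfway around, $\bm\xi=(2\rho_\nu,0)$ is an equilibrium for $d=0$, and $\mu_\nu>0$ there. By pausing at this point, we perform the move over exactly any prescribed distance $\Delta\ge1$, in time $O(\Delta)$. At $\bm\xi=\bm0$ all rates vanish, so the system can also wait. Every free route is therefore realized exactly, at zero cost, in time $O(k)$.

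\textbf{Step 2: Time is compressed.} With $\tau=t/\varepsilon$, set
\[
\bm x(t)=\big(\varepsilon^{w_1}\bm\chi,\ \varepsilon^4\xi_1,\ \varepsilon^2\xi_2,\ \varepsilon,\ t-\varepsilon^{w_2}y\big).
\]
Then $\dot x_{n-3}=x_{n-1}x_{n-2}$, $\dot x_{n-2}=x_{n-1}d$ and $\dot x_{n-1}=0$. Choose $w_1$ so large that each $\varepsilon^{w_1-2}\mu_\nu(\bm\xi)$ is a polynomial in $x_{n-3},x_{n-2},x_{n-1}$. Every polynomial in $(\bm\chi,\bm\xi)$ becomes a polynomial in $\bm x$ after multiplication by a power of $\varepsilon=x_{n-1}$. So, for large $w_2$, the expression $\varepsilon^{w_2-2}y'$ is a finite sum of terms $Q_1(\bm x)|Q_2(\bm x)|^s$ with polynomials $Q_1,Q_2$. Thus \eqref{fast} becomes
\[
\dot{\bm x}=(0,\dots,0,1)+x_{n-1}\tilde{\bm f}(\bm x,d),
\]
where $\tilde{\bm f}$ is independent of $k$, affine in $d$, and of the stated regularity.

Consider any trajectory starting at $P(O,t)$ at time $t$. Its first $n-1$ coordinates start at $O(\varepsilon)$ and have speed $O(\varepsilon)$ in $\overline{\mathcal S}$. Its last coordinate starts at or above $-2\varepsilon$ and increases. That coordinate never exceeds the current time, since $y\ge0$. For large $k$, the trajectory therefore stays in $\mathcal S$ before time $1$, with $|x_i|\le1/2$ for $i<n$.

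If it starts at $P(O_-,0)$, Lemma \ref{cost} gives $x_n\le1-\varepsilon^{w_2}c_0\omega^s$ on $[0,1]$. This proves the first assertion. The second follows from Step 1, because a free route now takes time $O(k\varepsilon)=O(k^{-2})$.
\end{proof}

The probes of type 3 will be handled by the following estimate.

\begin{lemma}\label{fourier}
Let $k\ge5$, $p\ge1$ and $M=2^{kp}$. For $\bm i,\bm i'\in\{0,\dots,2^k-1\}^p$, put $\Phi_{\bm i\bm i'}=\omega|\bm i-\bm i'|^2/2$. Let $Y$ be an $M\times M$ matrix with entries in $[-3,3]$ such that
\[
\pm Y_{\bm i\bm i'}\ge1\quad\text{whenever}\quad\dist(\Phi_{\bm i\bm i'},\Z+\gamma_\pm)\le\beta.
\]
Then $Y$ has rank at least $M/576$.
\end{lemma}
\begin{proof}
Let $W_{\bm i\bm i'}=\exp(2\pi\sqrt{-1}\,\Phi_{\bm i\bm i'})$ and $H=\operatorname{Re}W$. Expand $|\bm i-\bm i'|^2$. Up to unitary diagonal factors on both sides, $W$ is the $p$-th tensor power of the unnormalized Fourier matrix of order $2^k$. Hence $\|H\|\le\|W\|=\sqrt M$.

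In the same way, the matrix $(W_{\bm i\bm i'}^2)$ reduces to the $p$-th tensor power of a $2\times2$ block matrix whose four blocks are the Fourier matrix of order $2^{k-1}$. Its norm is $2^{(k+1)p/2}\le M/4$, so the sum of its entries has modulus at most $M^2/4$. Therefore
\[
\sum|H_{\bm i\bm i'}|\ge\sum H_{\bm i\bm i'}^2=\tfrac12M^2+\tfrac12\operatorname{Re}\sum W_{\bm i\bm i'}^2\ge\tfrac38M^2.
\]

Where a sign condition applies, $Y_{\bm i\bm i'}H_{\bm i\bm i'}\ge|H_{\bm i\bm i'}|$. Elsewhere, $|H_{\bm i\bm i'}|\le2\pi/128<1/16$. In both cases $Y_{\bm i\bm i'}H_{\bm i\bm i'}\ge|H_{\bm i\bm i'}|-1/4$. If $Y$ has rank $r$, its singular values sum to at most $\sqrt r\,\|Y\|_F$. It follows that
\[
\tfrac18M^2\le\sum Y_{\bm i\bm i'}H_{\bm i\bm i'}\le\|H\|\sqrt r\,\|Y\|_F\le3M\sqrt{Mr},
\]
which gives the claim.
\end{proof}

Let $E\subset\R^n$ be the span of the first $N$ coordinate axes. These axes carry the variable $\bm z$, and we identify $E$ with $\R^N$.

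\begin{lemma}\label{rank}
Let $k$ be large, and let $v$ be a barrier certificate for the system of Lemma \ref{realize} with $\mathcal X_0=\{P(O_-,0)\}$. There is a time $t_*\in(0,1)$ such that
\[
\rk_{U,U'}v(\cdot,t_*)\ge2^{kp}/576-1
\]
for all $1\le p\le N$ and all $p$-dimensional subspaces $U,U'\subseteq E$.
\end{lemma}
\begin{proof}
Let $J=2Nk+2$ and $t_j=j/J$. For $j=0,\dots,J$, define
\[
A_j=v(P(O_+,t_j),t_j),\qquad B_j=-v(P(O_-,t_j),t_j).
\]
For large $k$, half a time step exceeds $Ck^{-2}$, so Lemma \ref{realize} applies to each half step. The function $v$ does not increase along trajectories in $\overline{\mathcal S}$, and $P(O_+,1)\in\partial\mathcal S$. Hence
\[
A_0\ge\dots\ge A_J\ge0,\qquad 0<B_0\le\dots\le B_J.
\]
For $j<J$, let $v_j(\ell,\bm z)$ be the value of $v$ at time $t_{j+1/2}$ at the point $P(O(\ell,\bm z),t_{j+1/2})$. The four routes of Lemma \ref{routes} give
\begin{equation}\label{sandwich}
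\begin{gathered}
-B_{j+1}\le v_j(\ell,\bm z)\le A_j\quad\text{for every probe},\\
v_j(\ell,\bm z)\ge A_{j+1}\ \text{ if }\bm z\in Z_\ell^+,\qquad v_j(\ell,\bm z)\le-B_j\ \text{ if }\bm z\in Z_\ell^-.
\end{gathered}
\end{equation}

Given $U$ and $U'$, take $L$ from Lemma \ref{matrices}. It maps each of them bijectively onto $\R^p$. For $\bm i\in\{0,\dots,2^k-1\}^p$, choose $\bm z_{\bm i}\in U$ and $\bm z'_{\bm i}\in U'$ with $L\bm z_{\bm i}=\omega\bm i$ and $L\bm z'_{\bm i}=-\omega\bm i$. Then
\[
|\bm z_{\bm i}+\bm z'_{\bm i'}|\le2\sqrt N,\qquad L(\bm z_{\bm i}+\bm z'_{\bm i'})=\omega(\bm i-\bm i'),
\]
so these sums define probes for each label $\ell$ with matrix $L$. Put $M=2^{kp}$ and form the $M\times M$ matrix
\[
Y^{j,\ell}=\big(v_j(\ell,\bm z_{\bm i}+\bm z'_{\bm i'})\big)_{\bm i,\bm i'}.
\]
Its sample points lie in $\mathcal S$ and have the form $\bm o+\varepsilon^{w_1}\bm z_{\bm i}+\varepsilon^{w_1}\bm z'_{\bm i'}$. So its rank is at most $\rk_{U,U'}v(\cdot,t_{j+1/2})$. We choose $j$ according to three cases, none of which depends on $p$, $U$ or $U'$.

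\textbf{Case 1:} $A_1\ge2^{Nk}B_1$. Take $j=0$ and type 1. By \eqref{sandwich}, the diagonal entries are at least $A_1$ and the others lie in $[-B_1,0]$. The matrix is strictly diagonally dominant and has rank $M$.

\textbf{Case 2:} $B_{J-1}\ge2^{Nk}A_{J-1}$. Take $j=J-1$ and type 2. The diagonal entries are at most $-B_{J-1}$ and the others lie in $[0,A_{J-1}]$. Again the rank is $M$.

\textbf{Case 3:} Neither inequality holds. Then $A_{J-1}>0$ and
\[
\prod_{j=1}^{J-2}\frac{A_j}{A_{j+1}}\cdot\frac{B_{j+1}}{B_j}=\frac{A_1}{B_1}\cdot\frac{B_{J-1}}{A_{J-1}}<2^{2Nk}=2^{J-2}.
\]
Every fraction on the left is at least $1$. So some $j$ satisfies both $A_j\le2A_{j+1}$ and $B_{j+1}\le2B_j$. Take this $j$ and type 3. By \eqref{sandwich}, the matrix with entries
\[
\frac{2Y^{j,\ell}_{\bm i\bm i'}-(A_{j+1}-B_j)}{A_{j+1}+B_j}
\]
satisfies the hypotheses of Lemma \ref{fourier}. Its rank differs from that of $Y^{j,\ell}$ by at most one.

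In each case, $t_*=t_{j+1/2}$ has the required property.
\end{proof}

Expressing $k$ through the margin yields the main result.

\begin{theorem}\label{main}
Let $n\ge15$ and $s\in\{1,2\}$, and let $E$ be the span of the first $n-14$ coordinate axes. There are a constant $K$ and a system \eqref{sys} with the data \eqref{data}, locally Lipschitz for $s=1$ and polynomial for $s=2$, with the following property. For every sufficiently small $\delta$, there is an initial state $\bm x_0$ with margin $\delta$ such that every barrier certificate $v$ for $\mathcal X_0=\{\bm x_0\}$ satisfies, at some time $t_*$,
\begin{equation}\label{lower}
\rk_{U,U'}v(\cdot,t_*)\ge\frac{\delta^{-p/s}}{\log^K(1/\delta)}
\end{equation}
for all subspaces $U,U'\subseteq\R^n$ with $p:=\min\{\dim(U\cap E),\dim(U'\cap E)\}\ge1$.

In particular, for $I=\{1,\dots,p\}$ with $1\le p\le(n-14)/2$, the bound on $\rk_I$ in Proposition \ref{upper} is optimal up to a power of $\log(1/\delta)$.
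\end{theorem}
\begin{proof}
Let $k$ be the largest integer with $\delta_k\ge\delta$, and take $\bm x_0=P(O_-,0)$. Then $k\le\log_2(1/\delta)$. From $\delta_{k+1}<\delta$ we obtain
\[
2^{sk}\ge\tfrac14c_0(k+1)^{-3w_2}\delta^{-1}.
\]
Apply Lemma \ref{rank} to $p$-dimensional subspaces of $U\cap E$ and $U'\cap E$. Enlarging the subspaces cannot decrease the rank, so \eqref{lower} follows. For the last assertion, the two coordinate subspaces meet $E$ in dimensions $p$ and $n-14-p\ge p$.
\end{proof}

\begin{remark}
The proof uses only the two sign conditions in \eqref{bar} and the fact that $v$ does not increase along trajectories in $\overline{\mathcal S}$. It therefore covers nonsmooth and discontinuous certificates with these properties. It also covers the condition $\Ld v\le\lambda v$ discussed in \cite{li}, for every $\lambda\in\R$, even one chosen as a function of $\delta$. Indeed, $e^{-\lambda t}v$ then satisfies \eqref{bar} and has the same ranks as $v$.
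\end{remark}

\begin{remark}[Scope of the Lower Bound]
Theorem \ref{main} is a worst-case statement for fixed $n$ and $\delta\to0$. The constant $K$ and the degree of the polynomial vector field depend on $n$. The theorem does not bound the size of deep neural networks, and it does not allow nonlinear changes of coordinates. Nor does it cover conditions that constrain $\Ld v$ only on the zero level set of $v$.
\end{remark}

\section{Examples}
This section gives two illustrations. The first shows that the disturbance is responsible for the lower bound. The second translates the bound into sizes of common templates.

\begin{example}
Suppose that there is no disturbance and that $\mathcal X_0$ is a single state with margin $\delta$ and trajectory $\bm\phi(t)$. Let $L_f,L_h>0$ be Lipschitz constants of $\bm f$ and $h$ on $\overline{\mathcal S}$. Then
\[
v(\bm x,t)=e^{2L_f(T-t)}|\bm x-\bm\phi(t)|^2-(\delta/L_h)^2
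\]
satisfies \eqref{bar}. At each time it is a sum of univariate functions, so $\rk_Iv(\cdot,t)\le2$ for all $I$ and $\delta$. For polynomial systems with a single initial state and $p\le(n-14)/2$, one scalar disturbance thus raises the worst-case rank from at most $2$ to about $\delta^{-p/2}$.
\end{example}

\begin{example}
Let $n\ge30$ and take the system of Theorem \ref{main}. Allow any linear coordinates, possibly depending on $\delta$ and $t$. The first $\lfloor n/2\rfloor$ new axes and the remaining ones span subspaces that each meet $E$ in dimension at least $\lfloor n/2\rfloor-14$. Omitting logarithmic factors, every certificate obeys the following bounds at time $t_*$.
\begin{itemize}
\item A tensor train for it has a rank of at least $\delta^{-(\lfloor n/2\rfloor-14)/s}$. Proposition \ref{upper} gives a certificate with all ranks at most $\delta^{-\lfloor n/2\rfloor/s}$.
\item A sum of products of univariate functions needs at least $\delta^{-(\lfloor n/2\rfloor-14)/s}$ terms. This bounds the number of monomials in a polynomial certificate, whatever its degree and coefficients.
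\item A tensor-product basis needs at least $\delta^{-(n-29)/s}$ elements, since the rank bound applies to each half of the variables. Proposition \ref{upper} uses $\delta^{-n/s}$ elements.
\item A sum of exponentials $e^{\bm\theta\cdot\bm x}$ with freely chosen $\bm\theta\in\mathbb C^n$, such as a sparse Fourier sum, needs at least $\delta^{-(n-14)/s}$ terms. Here we take $U=U'=E$, for which each exponential contributes a matrix of rank one.
\end{itemize}
For instance, for polynomial systems in dimension $100$, the worst-case tensor-train rank lies between $\delta^{-18}$ and $\delta^{-25}$, again up to logarithmic factors.
\end{example}

\section{Conclusion}
This paper determined, up to logarithmic factors, the worst-case rank of finite-time barrier certificates when $p\le(n-14)/2$ variables are separated from the rest. Under the Lipschitz assumptions of the converse theorem, it equals the rank bound $\delta^{-p}$ of a grid of mesh $\delta$. Two derivatives reduce it to $\delta^{-p/2}$, and polynomial dynamics with one scalar disturbance allow no further reduction. General low-rank guarantees must therefore rest on structure other than smoothness.

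It remains open whether the logarithmic gap can be closed, and what the exponents are in low dimension.

\section*{Appendix A}
\noindent\textbf{The proof of Proposition \ref{upper}:}
\begin{proof}
Here constants depend only on $\bm f,\mathcal D,h,T$. Choose $B$ with $\overline{\mathcal S}\subset(-B,B)^n$, and a smooth cutoff $\varrho\ge0$ that equals $1$ on $\overline{\mathcal S}$ and has compact support in $(-B,B)^n$. Let $\bm\psi_{\bm x}^{\bm d}$ denote the trajectories of $\bm F=\varrho\bm f$. Following \cite{li}, define
\[
V(\bm x,t)=\sup_{\bm d(\cdot)}\ \max_{0\le\tau\le T-t}(\varrho h)\big(\bm\psi_{\bm x}^{\bm d}(\tau)\big),\qquad t\in[-1,T].
\]
By Gronwall's inequality, $V$ is Lipschitz, say with constant $L_0$. It is bounded, vanishes outside the support of $\varrho$, and does not increase along trajectories of $\bm F$. Moreover, $V\ge0$ on $\partial\mathcal S\times[-1,T]$ and $V(\cdot,0)\le-\delta$ on $\mathcal X_0$.

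It suffices to find $\tilde v$ of the form \eqref{tensor}, with smooth $\varphi_j$ and Lipschitz coefficients on $[-1,T]$, such that
\[
\tilde v(\cdot,0)<0\ \text{on }\mathcal X_0,\qquad \tilde v\ge0\ \text{on }\partial\mathcal S\times[-1,T],\qquad \Ld\tilde v\le0\ \text{on }\overline{\mathcal S}\ \text{for a.e. }t.
\]
Indeed, the average $v(\bm x,t)=\tau^{-1}\int_{t-\tau}^t\tilde v(\bm x,t')\,dt'$ is $C^1$ and has the same form. Since $\bm f$ does not depend on time, it satisfies \eqref{bar} for small $\tau>0$.

\textbf{Step 1: The case $s=1$.} Extend $V$ and $\bm F$ from $[-B,B]^n$ periodically in $\bm x$. For each $m\ge1$, the Jackson kernel is a nonnegative trigonometric polynomial of degree at most $m$, with mass one and first absolute moment $O(1/m)$ \cite[Chapter 7]{devore}. Let $V_m$ be the convolution of $V$ with this kernel in each state variable.

Wherever $V$ is differentiable, $\partial_tV+\nabla V\cdot\bm F\le0$ for all $\bm d\in\mathcal D$. Hence, at such points $(\bm y,t)$,
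\[
\partial_tV(\bm y,t)+\nabla V(\bm y,t)\cdot\bm F(\bm x,\bm d)\le C|\bm x-\bm y|.
\]
Averaging gives $\Ld V_m\le C_1/m$ on $\overline{\mathcal S}$ for a.e.\ $t$. Also $|V_m-V|\le C_1/m$. So $\tilde v=V_m+C_1(T-t)/m+\delta/2$ works for some $m=O(1/\delta)$.

\textbf{Step 2: An integral of Gaussians for $s=2$.} By the variational equations, $V(\cdot,t)$ is a supremum of functions with uniformly bounded second derivatives. So $V(\bm x,t)+\frac{K_0}2|\bm x|^2$ is convex in $\bm x$ for some constant $K_0$. Put $\kappa=2\max(K_0,L_0+1)$ and
\[
g(\bm y,t)=\min_{\bm x}\Big\{V(\bm x,t)+\frac\kappa2|\bm x-\bm y|^2\Big\},\qquad q(\bm x,\bm y,t)=g(\bm y,t)-\frac\kappa2|\bm x-\bm y|^2.
\]
The function being minimized is strongly convex with modulus $\kappa/2$. Its minimizer $\bm X=\bm X(\bm y,t)$ is therefore unique and $2$-Lipschitz in $\bm y$. Furthermore, $g$ is $L_0$-Lipschitz, $\kappa|\bm X-\bm y|\le L_0$, and $\nabla_{\bm y}g=\kappa(\bm y-\bm X)$. Thus $\nabla_{\bm y}q=\kappa(\bm x-\bm X)$.

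We have $q\le V(\bm x,t)$, with equality at $\bm y=\bm x+\bm p/\kappa$ for any subgradient $\bm p$ of the semiconvex function $V(\cdot,t)$ at $\bm x$. Since $g\le V$, we also have
\begin{equation}\label{tail}
q\le V(\bm x,t)-|\bm x-\bm y|\qquad\text{for }|\bm x-\bm y|\ge1.
\end{equation}
For $\lambda\ge1$, let $w(\bm x,t)=\int_{\R^n}e^{\lambda q}\,d\bm y$. Then
\begin{equation}\label{laplace}
c\lambda^{-n}e^{\lambda V}\le w\le Ce^{\lambda V},
\end{equation}
where the lower bound comes from a ball of radius $1/\lambda$ around a point of equality.

Use $\bm\psi_{\bm X}^{\bm d}(\tau)$, with constant $\bm d$, as a competitor in the definition of $g(\bm y,t+\tau)$. Since $V$ does not increase along it, $\partial_tg\le\kappa(\bm X-\bm y)\cdot\bm F(\bm X,\bm d)$ wherever the derivative exists. For $\bm x\in\overline{\mathcal S}$, Taylor's formula now gives
\begin{align*}
\Ld q&\le\kappa(\bm X-\bm y)\cdot\big(\bm F(\bm X,\bm d)-\bm F(\bm x,\bm d)\big)-\kappa(\bm x-\bm X)\cdot\bm F(\bm x,\bm d)\\
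&\le\kappa(\bm x-\bm X)\cdot\bm r=\bm r\cdot\nabla_{\bm y}q,
\end{align*}
where, with a sufficiently large constant $C$,
\[
\bm r=-\bm F(\bm x,\bm d)-D\bm F(\bm x,\bm d)^\top(\bm X-\bm y)+C(\bm x-\bm X).
\]
The field $\bm r$ is Lipschitz in $\bm y$, uniformly in $\bm x,t,\bm d$. For a.e.\ $t$, the derivative $\partial_tg$ exists for a.e.\ $\bm y$. The Gaussian decay then justifies differentiation under the integral and integration by parts:
\begin{equation}\label{ibp}
\Ld w\le\int\bm r\cdot\nabla_{\bm y}e^{\lambda q}\,d\bm y=-\int(\operatorname{div}_{\bm y}\bm r)\,e^{\lambda q}\,d\bm y\le Cw.
\end{equation}
The constant does not depend on $\lambda$.

\textbf{Step 3: A finite sum of Gaussians.} Let $\lambda$ be large, and put $\Lambda=\kappa\lambda$ and $\Delta=(\Lambda\log\lambda)^{-1/2}$. Define the grid $\mathcal Z=\Delta\Z^n\cap[-B-2,B+2]^n$ and
\[
\vartheta(\bm u)=(2\Lambda/\pi)^{n/2}\Delta^n\sum_{\bm z\in\mathcal Z}e^{-2\Lambda|\bm z-\bm u|^2}.
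\]
By Poisson summation, the same expression summed over all of $\Delta\Z^n$ equals
\[
\sum_{\bm j\in\Z^n}\lambda^{-\pi^2|\bm j|^2/2}\cos(2\pi\bm j\cdot\bm u/\Delta).
\]
For $\bm u\in[-B-1,B+1]^n$, the omitted lattice points are at distance at least $1$, so their contribution is exponentially small in $\lambda$. Hence $|\vartheta-1|+|\nabla\vartheta|\le C/\lambda$ on this cube. On all of $\R^n$, we have $0\le\vartheta\le C$ and $|\nabla\vartheta|\le C\lambda$. Set
\[
\tilde w(\bm x,t)=\int\vartheta\Big(\frac{\bm x+\bm y}2\Big)e^{\lambda q}\,d\bm y.
\]
The identity $\frac12|\bm x-\bm y|^2+2|\bm z-\frac{\bm x+\bm y}2|^2=|\bm x-\bm z|^2+|\bm y-\bm z|^2$ shows that
\[
\tilde w(\bm x,t)=\sum_{\bm z\in\mathcal Z}c_{\bm z}(t)\prod_{i=1}^ne^{-\Lambda(x_i-z_i)^2}
\]
with Lipschitz coefficients $c_{\bm z}$.

For $\bm x\in\overline{\mathcal S}$, we have $|\Ld q|\le C(1+|\bm x-\bm y|)$. Use the estimate on $\vartheta-1$ where $|\bm x-\bm y|\le1$, and use \eqref{tail} with \eqref{laplace} elsewhere. This gives $|\tilde w-w|\le Cw/\lambda$ and $|\Ld(\tilde w-w)|\le Cw$. Together with \eqref{ibp}, we obtain $w/2\le\tilde w\le2w$ and $\Ld\tilde w\le C_2\tilde w$ for large $\lambda$.

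Finally, take $\lambda=(2n+2)\delta^{-1}\log(1/\delta)$ and
\[
\tilde v=\delta^{-(n+1)}e^{-C_2t}\,\tilde w-1.
\]
Then $\Ld\tilde v\le0$. By \eqref{laplace}, for small $\delta$ we have $\tilde v\le C\delta^{n+1}-1<0$ on $\mathcal X_0\times\{0\}$, and $\tilde v\ge c\lambda^{-n}\delta^{-(n+1)}-1\ge0$ on $\partial\mathcal S\times[-1,T]$. The univariate factors are the constant $1$ and $O(1/\Delta)=O(\delta^{-1/2}\log(1/\delta))$ Gaussians, as required.
\end{proof}

\end{document}
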